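# The Exact Risk of Recursive Least Squares with Forgetting: A Closed-Form Learning Curve in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares (RLS) discounts old samples by a forgetting factor $\lambda$ and pays for this with a permanent excess error. Even for independent Gaussian regressors, the available formulas for this error are approximations that require $\lambda\to1$. We compute it exactly. For circular complex Gaussian regressors in dimension $d$, with any covariance and noise variance $\sigma^2$, the mean-square prediction error after $n>d$ samples is
$$\sigma^2\,\frac{d\log(1/\lambda)}{1-\lambda^d}\cdot\frac{1-\lambda^n}{1-\lambda^{n-d}}$$
for every $\lambda\in(0,1)$. For real regressors the error is an explicit double integral. Its steady-state value matches the complex one up to a factor $1+O(1-\lambda)$, uniformly in $d$. Both results follow from an exact representation of weighted least squares with arbitrary weights, which also gives the tracking error along any path of the target.

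**Keywords:** recursive least squares, forgetting factor, random design, learning curve, distribution drift

## 1 Introduction

Discounting lets a least-squares learner follow a moving target, but it also prevents the noise from averaging out. To choose the discount, one must know how much error it causes.

Two neighbouring algorithms have exact answers under independent Gaussian regressors. Ordinary least squares has prediction error $\sigma^2n/(n-d)$ for complex data and $\sigma^2(n-1)/(n-d-1)$ for real data, by the inverse Wishart mean (see Breiman and Freedman, 1983). The mean-square error of constant-step stochastic gradient descent obeys an exact linear recursion (Horowitz and Senne, 1981; Feuer and Weinstein, 1985).

To our knowledge, RLS with forgetting has no such answer. Its Gram matrix $\sum_s\lambda^sx_sx_s^*$ is not Wishart, and its moment recursion does not close. The standard analyses replace this matrix by its mean. That step fails when the window $1/(1-\lambda)$ is comparable to the dimension, and the resulting formulas then disagree with one another.

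We avoid the replacement. Gaussian integration by parts turns the risk into the expectation of a polynomial divided by one determinant. That expectation reduces to one scalar integral for complex data and two for real data. With geometric weights, the complex integral is elementary.

*Contributions.*

1. *An exact theory of weighted least squares.* For arbitrary weights, one explicit probability law gives each sample's leverage and its contribution to the risk (Theorem 2). For complex data the risk factors as $\sigma^2\,\mathbb E[\det A]\,\mathbb E[\det A^{-1}]$, where $A$ is the weighted Gram matrix.
2. *A closed-form learning curve.* The formula in the abstract holds for all $\lambda$, $d$ and $n>d$, including windows much shorter than the dimension (Theorem 3).
3. *A dimension-free law for real data.* The same steady-state formula is accurate to relative error $O(1-\lambda)$, with no restriction on $d(1-\lambda)$ (Theorem 6).
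4. *The exact cost of drift.* For any sequence of targets, the tracking error is an explicit quadratic form (Theorem 7).

## 2 Related Work

*Long-window analyses.* Eleftheriou and Falconer (1986) give the classical approximation $\sigma^2d(1-\lambda)/(1+\lambda)$ for the steady-state excess error. The energy-conservation method gives $\sigma^2d(1-\lambda)/(2-d(1-\lambda))$ (Sayed, 2008), and Eweda et al. (2020) develop finer approximate models. Guo et al. (1993) prove expansions as $\lambda\to1$, and Bittanti and Campi (1994) prove boundedness of the tracking error. These last two works allow dependent regressors but do not evaluate the error at fixed $\lambda$.

*Random-matrix limits.* Xiao and Honig (2005) analyze exponentially weighted least squares as $d\to\infty$ with $\zeta=d(1-\lambda)$ fixed. Singh (2026) gives a deterministic equivalent for the ridge-penalized version in the same limit. As the penalty vanishes, the latter yields the error $\sigma^2\zeta/(1-e^{-\zeta})$. This limiting function is therefore not new.

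*Exact Gaussian computations.* For complex weighted Gram matrices, Gao et al. (1998) find the law of $x^*A^{-1}x$ for an independent Gaussian $x$. Marzetta et al. (2011) and Elkhalil et al. (2016) express expected leverages and inverse moments through Vandermonde-type matrices whose size grows with $n$. The risk can in principle be extracted from such inverse moments by differentiating in the weights. Writing an inverse determinant as a Gaussian integral is standard, and Recher et al. (2010) use it to obtain twofold integrals for real Wishart spectra. Our Cauchy–Binet calculation is familiar from volume sampling (Dereziński et al., 2022).

*What is new.* (i) Compared with the long-window analyses, we give identities at fixed $\lambda$. (ii) Compared with the random-matrix limits, we show that for complex data the limiting function is exact in every dimension once $\zeta=d\log(1/\lambda)$. For real data we bound its error uniformly in $\zeta$. (iii) Compared with the exact computations, we add the factorization of the risk, its elementary evaluation for RLS, the risk for real data, and the drift term.

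## 3 Method

*Notation.* Set $k=1$ for complex data and $k=2$ for real data. A star denotes the conjugate transpose, $\|z\|_\Sigma^2=z^*\Sigma z$, and $\kappa=\log(1/\lambda)$. Constants in $O(\cdot)$ are universal. Samples are indexed by age $s=0,\dots,n-1$.

*Data.* The training pairs satisfy $y_s=x_s^*\theta_s+\varepsilon_s$, and the test pair satisfies $y=x^*\theta+\varepsilon$. The regressors are independent centered Gaussian vectors with covariance $\Sigma\succ0$, either in $\mathbb R^d$ or circularly symmetric in $\mathbb C^d$. The noises are centered, uncorrelated and independent of the regressors, with variances $\sigma_s^2$ and $\sigma^2$. They need not be Gaussian. The *static model* has $\theta_s=\theta$ and $\sigma_s=\sigma>0$.

*Weighted solve.* Given weights $w_s>0$ and $n\ge d+k$, define
$$A=\sum_sw_sx_sx_s^*,\qquad P=A^{-1},\qquad \hat\theta=P\sum_sw_sx_sy_s,\qquad M_n=\mathbb E|y-x^*\hat\theta|^2 .$$
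RLS with exact initialization computes $\hat\theta$ for $w_s=\lambda^s$. The usual regularized initialization adds $\lambda^n\|\cdot-\theta_{\rm init}\|^2_{A_{\rm init}}$ to the objective, for a fixed $A_{\rm init}\succeq0$.

The expected *leverage* and the *noise gain* of sample $s$ are
$$\ell_s=\mathbb E[w_sx_s^*Px_s],\qquad r_s=\mathbb E[w_s^2x_s^*P\Sigma Px_s].$$
Neither depends on $\Sigma$. In the static model, $M_n=\sigma^2(1+\sum_sr_s)$.

*The marked-subset law.* For $t>0$ put
$$c_s(t)=\frac1{1+w_st},\qquad p_s(t)=1-c_s(t),\qquad \Phi(t)=\prod_s(1+w_st).$$
For a set $S$ of samples write $w_S=\prod_{s\in S}w_s$, and let
$$e_d=\sum_{|S|=d}w_S,\qquad b(t)=\sum_{|S|=d}w_S\sum_{a\in S}c_a(t).$$
For $d\ge k$, define a measure on $(0,\infty)^k$ by
$$\mu(dt)=\frac{t_1^{d-1}}{\Phi(t_1)}\,dt_1\quad(k=1),\qquad 
\mu(dt)=\frac{|t_1-t_2|\,(t_1t_2)^{(d-3)/2}}{8\sqrt{\Phi(t_1)\Phi(t_2)}}\,dt_1dt_2\quad(k=2).$$
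A *marked subset* consists of a set $S$ of $d$ samples, an ordered list of distinct marks $a_1,\dots,a_k\in S$, and a point $t\in(0,\infty)^k$. We give it the mass
$$\Pi(S,a,dt)=w_S\prod_{j=1}^kc_{a_j}(t_j)\;\mu(dt). \tag{1}$$

For $k=1$, this is Pareto sampling (Rosén, 1997). Draw independent variables with distribution functions $p_s$. Then $S$ indexes the $d$ smallest, and $a_1$ and $t_1$ are the index and value of the $d$-th smallest.

## 4 Theoretical Analysis

Lemma 1 reduces each noise gain to a determinant ratio, and Theorem 2 evaluates that ratio. Theorem 3, Proposition 4 and Corollary 5 specialize to forgetting. Theorem 6 simplifies the real formula, and Theorem 7 adds drift. The proofs are in Appendix A.

**Lemma 1 (Noise gains as determinant ratios).** Let $A_{-s}=A-w_sx_sx_s^*$, and let $\operatorname{adj}$ denote the adjugate. Then
$$\ell_s=\mathbb E\,\frac{\det A-\det A_{-s}}{\det A},\qquad \ell_s+k\,r_s=\mathbb E\,\frac{w_s\operatorname{tr}\operatorname{adj}A_{-s}}{\det A}.$$

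**Theorem 2 (Exact risk for arbitrary weights).** Let $d\ge k$ and $n\ge d+k$.

(i) $\Pi$ is a probability law, and
$$\ell_s=\Pi(s\in S),\qquad r_s=\mathbb E_\Pi\big[w_st_1\mathbf 1\{a_1=s\}\big].$$

(ii) In the static model with complex data,
$$\frac{M_n}{\sigma^2}=d\,e_d\int_0^\infty\frac{t^{d-1}}{\Phi(t)}\,dt=\mathbb E[\det A]\;\mathbb E[\det A^{-1}]. \tag{2}$$

(iii) In the static model with real data,
$$\frac{M_n}{\sigma^2}=\frac{d-1}{8}\int_0^\infty\!\!\int_0^\infty\frac{|t-u|\,(tu)^{(d-3)/2}\,b(t)}{\sqrt{\Phi(t)\Phi(u)}}\,dt\,du. \tag{3}$$

In the remaining case of real data with $d=1$ and $n\ge3$,
$$\ell_s=\frac{w_s}2\int_0^\infty \frac{c_s(t)}{\sqrt{\Phi(t)}}\,dt,\qquad r_s=\frac{w_s}4\int_0^\infty\frac{p_s(t)}{\sqrt{\Phi(t)}}\,dt .$$

**Theorem 3 (Closed-form learning curve).** In the static model with complex data and $w_s=\lambda^s$, for all $\lambda\in(0,1)$ and $n>d\ge1$,
$$M_n=\sigma^2\,\frac{d\kappa}{1-\lambda^d}\cdot\frac{1-\lambda^n}{1-\lambda^{n-d}}. \tag{4}$$

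Letting $\lambda\to1$ recovers the ordinary least-squares value $\sigma^2n/(n-d)$.

**Proposition 4 (Steady state).** In the static model with $w_s=\lambda^s$, the limit $M_\infty=\lim_nM_n$ is finite and is the same under exact and regularized initialization. For complex data,
$$M_\infty=\sigma^2\,\frac{d\kappa}{1-\lambda^d}. \tag{5}$$
For real data it is given by the formulas of Theorem 2, with sums and products over all $s\ge0$.

**Corollary 5 (Price of forgetting).** For complex data, let $R=M_\infty/\sigma^2-1$.

(i) We have $d(1-\lambda)/(1+\lambda)\le d\kappa/2\le R\le d\kappa$. The ratio $R/(d\kappa)$ tends to $1/2$ as $d\kappa\to0$ and to $1$ as $d\kappa\to\infty$.

(ii) The equivalent sliding-window length $m$, defined by $m/(m-d)=1+R$, lies in $[d+1/\kappa,\ d+2/\kappa]$.

(iii) $M_n$ decreases strictly in $n$, and $M_{2d}=(1+\lambda^d)M_\infty$.

Thus the classical approximation always underestimates the error, and nothing singular happens when the window falls below the dimension. Part (iii) extends to every $\lambda$ the rule that $2d$ samples come within a factor of two of the limiting error (cf. Reed et al., 1974).

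**Theorem 6 (Dimension-free law for real data).** Consider the static model with real data. There are universal constants $C$, $v_0$ and $\lambda_0<1$ such that the following hold.

(i) Take arbitrary weights with $n<\infty$, or geometric weights with $n=\infty$. Let $t_*$ solve $\sum_sp_s(t_*)=d$, and put
$$v=\sum_sp_s(t_*)c_s(t_*),\qquad \eta=\min\{1,\ t_*\max_sw_s\}.$$
If $v\ge v_0$, then
$$\left|\log\frac{M_n}{\sigma^2}-\log\frac{d-1}{v-1}\right|\le\frac{C\eta}{v}.$$

(ii) For $w_s=\lambda^s$, every $\lambda\in[\lambda_0,1)$ and every $d\ge1$,
$$\left|\frac{M_\infty}{\sigma^2}\cdot\frac{1-\lambda^d}{d\kappa}-1\right|\le C(1-\lambda).$$

**Theorem 7 (Exact tracking error).** For real or complex data, distinct weights, and any deterministic targets,
$$M_n=\sigma^2+\sum_s\sigma_s^2r_s+\frac1d\sum_s\ell_s\|\theta_s-\theta\|_\Sigma^2-\frac1d\sum_{s<j}\frac{w_jr_s-w_sr_j}{w_s-w_j}\,\|\theta_s-\theta_j\|_\Sigma^2, \tag{6}$$
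with $\ell_s$ and $r_s$ given by Theorem 2.

For random targets independent of the regressors and noise, one takes expectations in (6). For example, a random walk with increment covariance $Q$ replaces the two squared norms by $(s+1)\operatorname{tr}(\Sigma Q)$ and $(j-s)\operatorname{tr}(\Sigma Q)$.

## 5 Numerical Comparison

Table 1 evaluates (5) and the two standard approximations. The entries come from the formulas and involve no simulation. All three are close for long windows. For short windows, the first approximation is too small by a factor approaching two, and the second passes through a pole that the true error does not have.

| $d$ | $\lambda$ | exact $R$ | $\frac{d(1-\lambda)}{1+\lambda}$ | $\frac{d(1-\lambda)}{2-d(1-\lambda)}$ |
|---|---|---|---|---|
| 16 | 0.99 | 0.0826 | 0.0804 | 0.0870 |
| 128 | 0.99 | 0.777 | 0.643 | 1.78 |
| 512 | 0.99 | 4.18 | 2.57 | negative |
| 128 | 0.90 | 12.5 | 6.74 | negative |

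*Table 1: Steady-state excess error in units of $\sigma^2$, for complex Gaussian regressors.*

## 6 Limitations

The regressors are Gaussian and independent over time, as in the exact theories of ordinary least squares and stochastic gradient descent cited above. Autoregressive and tapped-delay-line regressors are not covered. The finite-$n$ formulas assume exact initialization, and all results assume exact arithmetic.

The elementary formula is an identity only for complex data. For real data the exact answer is the integral (3), and we do not compute the constants in Theorem 6. The drift coefficients in (6) are also integrals.

## 7 Conclusion

Under Gaussian design, the risk of weighted least squares is determined by a probability law on marked subsets of the sample. For exponential forgetting this gives the exact error of RLS in every dimension and at every forgetting factor. For complex data, the steady-state cost depends only on the product $d\log(1/\lambda)$. For real data the same holds up to a relative error $O(1-\lambda)$.

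## Appendix A. Proofs of Section 4

Replacing $x_s$ by $\Sigma^{-1/2}x_s$ and every parameter vector by its image under $\Sigma^{1/2}$ preserves all predictions. We therefore take $\Sigma=I$. Write $h_s=w_sx_s^*Px_s\in[0,1]$.

We use Gaussian integration by parts in the form
$$\mathbb E[\bar x_{s,i}F]=\mathbb E[\partial_{s,i}F],\qquad \partial_{s,i}A=w_s\big(u_ix_s^*+(k-1)x_su_i^*\big). \tag{7}$$
Here $u_i$ is the $i$-th basis vector, and $\partial_{s,i}$ is the ordinary derivative for real data and the Wirtinger derivative for complex data.

To justify (7), condition on the other samples. Then $P\preceq A_{-s}^{-1}$ is bounded, so the functions below are smooth in $x_s$ with polynomially growing derivatives. Every resulting term is bounded by a weight-dependent multiple of $(1+\operatorname{tr}P)(1+\sum_j\|x_j\|^2)$. The inverse Wishart mean gives
$$\mathbb E\operatorname{tr}P\le\frac{d}{(n-d-k+1)\min_sw_s}. \tag{8}$$
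The bound on each term is therefore integrable, because $\operatorname{tr}P$ is homogeneous in the data and the norm of a Gaussian array is independent of its direction.

We also need, for $v>1$,
$$\int_0^\infty\!\!\int_0^\infty|t-u|\,(tu)^{(v-3)/2}e^{-(t+u)/2}\,dt\,du=8\,\Gamma(v-1). \tag{9}$$
Indeed, substituting $(t,u)=(\rho z,\rho(1-z))$ gives $2^v\Gamma(v)\int_0^1|2z-1|(z(1-z))^{(v-3)/2}dz$. The last integral equals $2^{3-v}/(v-1)$.

### A.1 Proof of Lemma 1 (determinant ratios)

The first identity follows from $\det A_{-s}=(1-h_s)\det A$.

For the second, apply (7) to $F=(Px_s)_i$, use $\partial P=-P(\partial A)P$, sum over $i$, and multiply by $w_s$. This gives
$$\ell_s=\mathbb E[w_s(1-h_s)\operatorname{tr}P]-(k-1)r_s .$$
The Sherman–Morrison formula gives
$$\frac{\operatorname{tr}\operatorname{adj}A_{-s}}{\det A}=(1-h_s)\operatorname{tr}A_{-s}^{-1}=(1-h_s)\operatorname{tr}P+w_sx_s^*P^2x_s .$$
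Multiply by $w_s$, take expectations, and combine the two displays. ∎

### A.2 Proof of Theorem 2 (arbitrary weights)

*Step 1 (removing the denominator).* Let $\mathbb E_t$ denote expectation when the entries $x_{s,i}$ are independent centered Gaussians with variances
$$\gamma_{s,i}=c_s(t_i)\quad(i\le k),\qquad \gamma_{s,i}=1\quad(i>k).$$
Let $F\ge0$ be invariant under a common unitary (for real data, orthogonal) transformation of the regressors. We claim that
$$\mathbb E\frac{F}{\det A}=\frac1{(d-k)!}\int\mathbb E_t[F]\,\mu(dt). \tag{10}$$

For complex data, write $1/\det A=\pi^{-d}\int_{\mathbb C^d}e^{-z^*Az}dz$ and apply Tonelli's theorem. By invariance we may take $z=\sqrt{t_1}\,u_1$ inside the expectation. The factor $\exp(-t_1\sum_sw_s|x_{s,1}|^2)$ changes the variance of $x_{s,1}$ to $c_s(t_1)$ and contributes the normalization $1/\Phi(t_1)$. The image of $\pi^{-d}dz$ under $z\mapsto\|z\|^2$ is $t_1^{d-1}dt_1/(d-1)!$.

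For real data, write
$$\frac1{\det A}=(2\pi)^{-d}\int_{\mathbb R^{d\times2}}e^{-\operatorname{tr}(Z^\top AZ)/2}\,dZ .$$
By invariance we may take $ZZ^\top=\operatorname{diag}(t_1,t_2,0,\dots,0)$. The exponential changes the variances of the first two coordinates and contributes $(\Phi(t_1)\Phi(t_2))^{-1/2}$. The unordered eigenvalues of $Z^\top Z$ under Lebesgue measure have density proportional to $|t_1-t_2|(t_1t_2)^{(d-3)/2}$ (Muirhead, 1982, Chapter 3). Taking $A=I$ and using (9) identifies the constant as $1/(8(d-2)!)$. This proves (10).

*Step 2 (the numerators).* Expand $\det A$ by Cauchy–Binet. The entries are independent and centered, so products from different permutations have mean zero. Hence
$$\mathbb E_t\det A=\sum_\pi\prod_{i=1}^dw_{\pi(i)}\gamma_{\pi(i),i}, \tag{11}$$
where $\pi$ ranges over injections from coordinates to samples.

The term for $\pi$ depends only on its image $S$ and on the marks $a_j=\pi(j)$, $j\le k$. Each pair $(S,a)$ arises from $(d-k)!$ injections. Taking $F=\det A$ in (10) therefore shows that (1) has total mass one.

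Taking $F=\det A-\det A_{-s}$ keeps exactly the terms with $s\in S$. By Lemma 1, $\ell_s=\Pi(s\in S)$.

Now take $F=w_s\operatorname{tr}\operatorname{adj}A_{-s}$. The trace is the sum over $i$ of the principal minors of $A_{-s}$ that omit coordinate $i$. Expand each minor as in (11), and extend its injection by $\pi(i)=s$. We obtain the same terms as for $\det A-\det A_{-s}$, with the factor $\gamma_{s,i}$ removed. This multiplies a term by $1+w_st_j$ if $s=a_j$, and leaves it unchanged if $s$ is unmarked. Lemma 1 now gives
$$\ell_s+kr_s=\Pi(s\in S)+\sum_{j=1}^k\mathbb E_\Pi[w_st_j\mathbf 1\{a_j=s\}].$$
The pairs $(a_j,t_j)$ are exchangeable, so (i) follows.

*Step 3 (summing the gains).* By (i),
$$\frac{M_n}{\sigma^2}=\mathbb E_\Pi[1+w_{a_1}t_1]=\mathbb E_\Pi\frac1{c_{a_1}(t_1)}.$$
This cancels the only factor in (1) that depends on the first mark.

For $k=1$, that mark has $d$ possible values, and the result is $d\,e_d\int\mu(dt)$. Moreover $\mathbb E\det A=d!\,e_d$, and (10) gives $\mathbb E\det A^{-1}=\int\mu(dt)/(d-1)!$. This proves (2).

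For $k=2$, the first mark has $d-1$ possible values once the second is chosen. The result is $(d-1)\int b(t_2)\mu(dt)$, which is (3).

*Step 4 (real data with $d=1$).* Use $1/A=\frac12\int_0^\infty e^{-tA/2}dt$. The same change of variance gives
$$\mathbb EA^{-1}=\frac12\int_0^\infty\Phi^{-1/2}dt,\qquad \ell_s=\frac{w_s}2\int_0^\infty c_s\Phi^{-1/2}dt .$$
Lemma 1 reads $2r_s=w_s\mathbb EA^{-1}-\ell_s$, which gives the stated value of $r_s$. ∎

We record the normalization of $\Pi$ for $k=1$, which is an identity about the weights alone:
$$\int_0^\infty\frac{t^{d-1}b(t)}{\Phi(t)}\,dt=1. \tag{12}$$

### A.3 Proof of Theorem 3 (learning curve)

Fix $n$ and let $m_j=\int_0^\infty t^j\,dt/\Phi(t)$ for $0\le j\le n-2$. These are instances of Ramanujan's $q$-beta integral (Askey, 1980). We evaluate them directly. Geometric weights satisfy
$$\frac{1+t}{\Phi(t)}=\frac{1+\lambda^nt}{\Phi(\lambda t)}. \tag{13}$$

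*Step 1 (the first integral).* Rearranging (13) gives
$$\frac1t\left(\frac1{\Phi(\lambda t)}-\frac1{\Phi(t)}\right)=\frac1{\Phi(t)}-\frac{\lambda^n}{\Phi(\lambda t)} .$$
By Frullani's formula, the left side integrates to $\kappa$. Thus $m_0=\kappa/(1-\lambda^{n-1})$.

*Step 2 (recursion in the dimension).* For $1\le j\le n-2$, multiply (13) by $t^{j-1}$ and integrate. This gives $m_{j-1}+m_j=\lambda^{-j}m_{j-1}+\lambda^{n-j-1}m_j$. Also compare the coefficients of $t^{j+1}$ in $(1+t)\Phi(\lambda t)=(1+\lambda^nt)\Phi(t)$, where $\Phi(t)=\sum_je_jt^j$. The two relations are
$$\frac{m_j}{m_{j-1}}=\frac{\lambda^{-j}(1-\lambda^j)}{1-\lambda^{n-j-1}},\qquad 
\frac{e_{j+1}}{e_j}=\frac{\lambda^j(1-\lambda^{n-j})}{1-\lambda^{j+1}} .$$
Their product shows that $e_dm_{d-1}(1-\lambda^d)(1-\lambda^{n-d})$ is the same for all $1\le d\le n-1$. At $d=1$ it equals $\kappa(1-\lambda^n)$. Substituting into (2) gives (4). ∎

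### A.4 Proofs of Proposition 4 and Corollary 5 (steady state)

Realize all sample sizes on one infinite sequence $x_0,x_1,\dots$, and let $A_n=\sum_{s<n}\lambda^sx_sx_s^*$. Put $P_n=(A_n+\lambda^nA_{\rm init})^{-1}$, with $A_{\rm init}=0$ for exact initialization. Given the training regressors, the excess error is
$$\sigma^2\operatorname{tr}\Big(P_n\sum_{s<n}\lambda^{2s}x_sx_s^*\,P_n\Big)+\lambda^{2n}\|P_nA_{\rm init}(\theta_{\rm init}-\theta)\|^2 .$$
It converges almost surely to a limit that does not involve the initialization.

For $n\ge n_0=d+4$, it is at most $\sigma^2\operatorname{tr}A_{n_0}^{-1}$ plus a constant times $\|A_{n_0}^{-1}\|^2$. This bound is integrable, because an inverse Wishart matrix with $d+4$ degrees of freedom has finite second moments. Dominated convergence proves the first claim, and (5) follows from (4).

The integrals in Theorem 2 and in (12) also pass to the limit. Indeed, $\Phi$ increases with $n$, and $b\le d\,e_d\le d(1-\lambda)^{-d}$, so dominated convergence applies again.

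For the corollary, put $z=d\kappa$. Then $1+R=z/2+(z/2)\coth(z/2)$. The inequalities $1\le u\coth u\le1+u$ and $\kappa/2\ge\tanh(\kappa/2)=(1-\lambda)/(1+\lambda)$ give the bounds in (i), and the limits follow from the same expression. Part (ii) follows from $m-d=d/R$. Part (iii) follows from
$$\frac{M_n}{M_\infty}=\lambda^d+\frac{1-\lambda^d}{1-\lambda^{n-d}}. \qquad ∎$$

### A.5 Proof of Theorem 6 (real data)

We compare (3) with the integral (9). In this subsection $x$ and $y$ are real integration variables. Since $v\le d$, we may assume $d\ge2$ in part (i).

*Step 1 (a ratio of integrals).* Define
$$V(x)=\log\frac{\Phi(t_*e^x)}{\Phi(t_*)}-d\,x,\qquad B(x)=\log\frac{b(t_*e^x)}{b(t_*)},\qquad V_0(x)=v(e^x-1-x).$$
At zero, both $V$ and $V_0$ have value $0$, first derivative $0$ and second derivative $v$. Let $D=V-V_0$ and $V_\xi=V_0+\xi D$ for $\xi\in[0,1]$. Set
$$I_\xi=\iint\sinh\frac{|x-y|}2\;e^{\xi B(x)-(V_\xi(x)+V_\xi(y))/2}\,dx\,dy,\qquad J_\xi=\int e^{\xi B(x)-V_\xi(x)}\,dx .$$
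Divide (3) by (12), and substitute $t=t_*e^x$ and $u=t_*e^y$. This gives
$$\frac{M_n}{\sigma^2}=\frac{d-1}4\cdot\frac{I_1}{J_1}.$$
By (9), $I_0=4e^vv^{-v}\Gamma(v-1)$, while $J_0=e^vv^{-v}\Gamma(v)$. Hence $I_0/J_0=4/(v-1)$. It remains to show that the $\xi$-derivatives of $\log I_\xi$ and $\log J_\xi$ are $O(\eta/v)$.

*Step 2 (size of the perturbation).* Evaluate $p_s$ and $c_s$ at $t_*e^x$. Then $p_s'=p_sc_s$ and $p_s\le\min\{1,\eta e^{|x|}\}$. We have
$$V''=\sum_sp_sc_s,\qquad V'''=\sum_sp_sc_s(1-2p_s),\qquad V''''=\sum_sp_sc_s(1-6p_sc_s).$$
Thus $|V'''|\le V''$. Since also $V_0''=ve^x$,
$$ve^{-|x|}\le V_\xi''(x)\le ve^{|x|}. \tag{14}$$

Both $|V'''-V''|$ and $|V''''-V''|$ are at most $6\eta ve^{2|x|}$. Now $(e^{-x}D'')'=e^{-x}(V'''-V'')$ and $D''(0)=0$, so $D''=O(\eta ve^{3|x|})$. The same bound holds for $D'''$ and $D''''$, because $V_0''=V_0'''=V_0''''$.

The function $b$ is a positive combination of the $c_s$, and $|c_s'|,|c_s''|\le p_sc_s$. Hence $|B'|\le\min\{1,\eta e^{|x|}\}$ and $|B''|\le2\eta e^{|x|}$. Taylor's theorem gives
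$$D(x)=\alpha x^3+O(\eta vx^4e^{3|x|}),\qquad B(x)=\beta x+O(\eta x^2e^{|x|}), \tag{15}$$
with $\alpha=O(\eta v)$ and $|\beta|\le\eta$.

*Step 3 (moments).* Let $\psi(x)=\min\{x^2,|x|\}$. Integrating (14) twice gives
$$V_\xi(x)\ge v\psi(x)/3,\qquad |V_\xi(x)-vx^2/2|\le v|x|^3e^{|x|}.$$
Also $|B(x)|\le|x|$. So for $a\in\{1/2,1\}$ and $\tilde B\in\{0,\xi B\}$,
$$\big|e^{\tilde B(x)-aV_\xi(x)}-e^{-avx^2/2}\big|\le(|x|+v|x|^3)\,e^{2|x|-v\psi(x)/6}. \tag{16}$$
If $v_0$ is large enough, then for each fixed $j\ge0$,
$$\int|x|^je^{6|x|-v\psi(x)/6}dx=O(v^{-(j+1)/2}). \tag{17}$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand of either $J_\xi$ or $I_\xi$. Compare these integrands with
$$e^{-vx^2/2}\qquad\text{and}\qquad\sinh\frac{|x-y|}2\;e^{-v(x^2+y^2)/4},$$
whose masses are of order $v^{-1/2}$ and $v^{-3/2}$. Use (16), (17) and $\sinh(|x-y|/2)\le(|x|+|y|)e^{(|x|+|y|)/2}$. The replacement changes each mass by a relative amount $O(v^{-1/2})$, and each normalized moment of order $j$ by $O(v^{-(j+1)/2})$.

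The comparison integrands are invariant under $(x,y)\mapsto(-x,-y)$, so their odd moments vanish. Therefore, uniformly in $\xi$,
$$\langle x\rangle=O(v^{-1}),\qquad\langle x^3\rangle=O(v^{-2}),\qquad\langle x^{2j}e^{3|x|}\rangle=O(v^{-j})\quad(j=1,2).$$
The same estimates hold for $y$ under $I_\xi$.

By (15), the averages of $B(x)$, $D(x)$ and $D(y)$ are all $O(\eta/v)$. The bounds above permit differentiation under the integrals, and
$$\partial_\xi\log J_\xi=\langle B(x)-D(x)\rangle,\qquad \partial_\xi\log I_\xi=\big\langle B(x)-\tfrac12D(x)-\tfrac12D(y)\big\rangle .$$
Integrating over $\xi\in[0,1]$ proves (i).

*Step 4 (geometric weights).* Let $w_s=\lambda^s$ and $n=\infty$. As functions of a real index $s$, both $\log p_s$ and $\log(p_sc_s)$ are $\kappa$-Lipschitz. Comparing the sums with integrals over $s\ge0$ gives
$$d=e^{O(\kappa)}\,\frac{\log(1+t_*)}\kappa,\qquad v=e^{O(\kappa)}\,\frac{t_*}{\kappa(1+t_*)} .$$
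The function $\log(1-e^{-z})$ is $1$-Lipschitz in $\log z$. The first relation therefore gives $t_*/(1+t_*)=e^{O(\kappa)}(1-\lambda^d)$. Since $\eta\le2t_*/(1+t_*)$, we obtain
$$v=e^{O(\kappa)}\,\frac{1-\lambda^d}\kappa,\qquad \frac\eta v=O(\kappa).$$

In particular, $v\ge v_0$ whenever $d\ge d_0$ and $\lambda\ge\lambda_0$, for suitable universal $d_0$ and $\lambda_0$. Moreover $0\le d-v=\sum_sp_s(t_*)^2\le\eta d$, so
$$\frac{d-1}{v-1}=\frac dv\left(1+\frac{d-v}{d(v-1)}\right)=\frac{d\kappa}{1-\lambda^d}\,(1+O(\kappa)).$$
Together with (i) and $\kappa=O(1-\lambda)$, this proves (ii) for $d\ge d_0$.

For $d<d_0$, use $\sum_sr_s\le\mathbb E\operatorname{tr}P$, which holds because $w_s\le1$. Keep only the newest $d+1+\lceil1/\kappa\rceil$ samples and apply (8). This gives $\mathbb E\operatorname{tr}P=O(\kappa)$. Both $M_\infty/\sigma^2$ and $d\kappa/(1-\lambda^d)$ are then $1+O(\kappa)$. ∎

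### A.6 Proof of Theorem 7 (tracking error)

*Step 1 (a scalar kernel).* With $\delta_s=\theta_s-\theta$,
$$\hat\theta-\theta=P\sum_sw_sx_s(\varepsilon_s+x_s^*\delta_s).$$
The noise contributes $\sum_s\sigma_s^2r_s$ to the expected squared norm, and its cross terms with the drift vanish.

The matrix $\mathbb E[w_sw_jx_sx_s^*P^2x_jx_j^*]$ commutes with every unitary (or orthogonal) matrix. It therefore equals $K_{sj}I$, where
$$K_{sj}=\frac{w_sw_j}d\,g_{sj},\qquad g_{sj}=\mathbb E[(x_j^*x_s)(x_s^*P^2x_j)].$$
The law of the data is invariant under conjugation, so $g$ and $K$ are real and symmetric. Since $\sum_jw_jx_jx_j^*=A$, the row sums are $\sum_jK_{sj}=\ell_s/d$. The drift contribution is thus
$$\sum_{s,j}K_{sj}\,\delta_s^*\delta_j=\frac1d\sum_s\ell_s\|\delta_s\|^2-\sum_{s<j}K_{sj}\|\delta_s-\delta_j\|^2. \tag{18}$$

*Step 2 (off-diagonal entries).* Let $s\ne j$. Applying (7) in $x_j$ gives
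$$g_{sj}=\mathbb E[x_s^*P^2x_s]-w_j\Theta_{sj},$$
where
$$\Theta_{sj}=\mathbb E\big[(x_s^*Px_s)(x_j^*P^2x_j)+(x_s^*P^2x_s)(x_j^*Px_j)+2(k-1)(x_s^*Px_j)(x_s^*P^2x_j)\big].$$
The last term occurs only for real data, so $\Theta_{sj}=\Theta_{js}$. Exchanging $s$ and $j$ yields the pair of equations
$$g_{sj}=\frac{r_s}{w_s^2}-w_j\Theta_{sj},\qquad g_{sj}=\frac{r_j}{w_j^2}-w_s\Theta_{sj}.$$
Multiply the first by $w_s$ and the second by $w_j$, and subtract. This gives $(w_s-w_j)g_{sj}=r_s/w_s-r_j/w_j$, so
$$K_{sj}=\frac{w_jr_s-w_sr_j}{d\,(w_s-w_j)}.$$
Substituting into (18) proves (6). ∎
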